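\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[]{Uniform Approximation by the\\ Weighted Randomized Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The weighted Kaczmarz method solves a consistent system $Ax=b$ by projecting onto the $i$-th equation with probability proportional to $|\langle a_i,x_k\rangle-b_i|^p$. Steinerberger asked how the uniform error $\|Ax_k-b\|_{\ell^\infty}$ behaves. Suppose there are $m$ rows of unit length and $\|x_0-x\|_2\leq 1$. In the worst case, the uniform error first drops to $\varepsilon$ after $\asymp m^{2/(p+2)}\varepsilon^{-2}$ steps. We show that it can take much longer to stay there. For every fixed $p\geq 10$, small $\varepsilon$ and large $m$, we construct systems on which it is likely to exceed $\varepsilon$ at a step $k\geq m^{2/(p+2)}\varepsilon^{-\theta}$, where $\theta>2$ and $\theta\rightarrow 4$ as $p\rightarrow\infty$. The exponent $4$ cannot be exceeded: for every $p>0$, the uniform error is likely to remain at most $\varepsilon$ forever after $O(m^{2/(p+2)}\varepsilon^{-4}\log(1/\varepsilon))$ steps.
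\end{abstract}

\maketitle

\section{Introduction}
Suppose $A\in\mathbb{R}^{m\times n}$ has rank $n$, its rows $a_1,\dots,a_m$ have length $1$, and
$$Ax=b.$$
The Kaczmarz method \cite{kac} improves a guess $x_k$ by selecting one equation and enforcing it,
$$x_{k+1}=x_k+\left(b_i-\langle a_i,x_k\rangle\right)a_i.$$
Strohmer \& Vershynin \cite{strohmer} proved exponential convergence when $i$ is uniformly random. Steinerberger \cite{stein} proposed to fix $0<p<\infty$ and to favor the equations that are badly violated,
$$\mathbb{P}(\mbox{row $i$ is selected})=\frac{|\langle a_i,x_k\rangle-b_i|^p}{\|Ax_k-b\|_{\ell^p}^p}.$$
His analysis rests on the identity
\begin{equation}\label{energy}
\mathbb{E}\left(\|x_{k+1}-x\|_2^2 \,\middle|\, x_k\right)=\|x_k-x\|_2^2-\frac{\|Ax_k-b\|_{\ell^{p+2}}^{p+2}}{\|Ax_k-b\|_{\ell^p}^p},
\end{equation}
which gives a bound on $\mathbb{E}\|x_k-x\|_2^2$ that is at least as good as that of Strohmer \& Vershynin.

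One would expect a method that attacks the largest residuals to be especially good at controlling the \textit{uniform error} $\|Ax_k-b\|_{\ell^\infty}$, and experiments on a random matrix support this. Estimates for the uniform error are requested in \cite[\S 2.3 and \S 3.3]{stein}, where it is also pointed out that repairing one equation could damage others. The purpose of this paper is to measure that damage. We construct matrices on which many small corrections pile up into one large error, and we prove that, for large $p$, these matrices are close to the worst possible.

\section{Results}
\subsection{Reaching a small error.} By a \textit{system} we mean a matrix $A$ as above, a right-hand side $b=Ax$ and a starting point with $\|x_0-x\|_2\leq 1$. The sequence $(x_k)$ is always generated by the weighted method, and it stays at $x$ if it ever gets there. We look for estimates that do not involve the condition number. The first time at which the uniform error is small is easy to understand: \eqref{energy} gives the right answer.

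\begin{proposition}
Let $0<p<\infty$ and let $T$ be the first $k$ with $\|Ax_k-b\|_{\ell^\infty}\leq\varepsilon$. Every system with $m$ rows satisfies
$$\mathbb{E}\,T\leq m^{\frac{2}{p+2}}\,\varepsilon^{-2}.$$
For all $m\geq 4$ and $0<\varepsilon\leq 1/5$, there is a system with $m$ rows for which $T\geq m^{2/(p+2)}\varepsilon^{-2}/150$ with probability at least $1/2$.
\end{proposition}

One could monitor the residual and stop at time $T$. Our question is how the sequence itself behaves. For uniform sampling, the case $p=0$, Derezi\'nski \& Dong \cite{der} recently proved
\begin{equation}\label{uniform}
\mathbb{E}\,\|Ax_k-b\|_2^2\leq\frac{3m}{k+1}.
\end{equation}
Any given iterate with $k\gg m\varepsilon^{-2}$ is therefore likely to have uniform error at most $\varepsilon$. Together with the Proposition, this suggests that $k\gg m^{2/(p+2)}\varepsilon^{-2}$ should suffice for the weighted method.

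\subsection{The Result.} Our main result is that it does not. For $\omega,h>0$, let
\begin{equation}\label{param}
c=\tanh\left(\frac{\omega}{4}\right),\qquad B=1+(p+1)ch,\qquad g=\frac{p+1}{p+2}\,(1-e^{-h})\,c,
\end{equation}
and define
\begin{equation}\label{theta}
\theta(p)=\sup_{\omega,h>0}~\frac{2\,(p\,\omega-2\log B)}{(p+2)(\omega-2g)}.
\end{equation}

\begin{thm}
For $p\geq 10$, we have $\theta(p)>2$ and, with an absolute constant $C$,
$$\theta(p)\geq 4-C\left(\frac{\log p}{p}\right)^{2/3}.$$
Fix $p\geq 10$, $2<\theta<\theta(p)$ and $\delta>0$. Then, for all sufficiently small $\varepsilon>0$:
\begin{enumerate}
\item[(a)] there is a square system of size $m\leq\varepsilon^{-4}$ such that, with probability at least $1-\delta$,
$$\|Ax_k-b\|_{\ell^\infty}>\varepsilon\qquad\mbox{for some}\quad k\geq m^{\frac{2}{p+2}}\,\varepsilon^{-\theta};$$
\item[(b)] for every $m\geq m_0(p,\theta,\delta,\varepsilon)$, there are a system with $m$ rows and a deterministic index $k\geq m^{2/(p+2)}\varepsilon^{-\theta}$ such that
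$$\mathbb{P}\left(\|Ax_k-b\|_{\ell^\infty}>\varepsilon\right)\geq 1-\delta.$$
\end{enumerate}
\end{thm}

The choices $(\omega,h)=(2.5,4)$, $(2,5)$ and $(1,6)$ give
$$\theta(20)>2.6,\qquad\theta(100)>3.39,\qquad\theta(1000)>3.84.$$
The effect is thus present at $p=20$, one of the values used in the experiments of \cite{stein}. The square systems in (a) show how much error the method can create. They start with uniform error $\lesssim m^{-1/2}$ and, after $\gtrsim m$ steps, reach uniform error $\gtrsim m^{-1/\theta}$. For large $p$, this is an increase by a factor of almost $m^{1/4}$.

\subsection{An upper bound.} Theorem 1 leaves open whether the uniform error settles at any rate that is independent of the matrix. It does.

\begin{thm}
There is an absolute constant $C$ such that the following holds for all $0<p<\infty$, all $0<\varepsilon,\delta\leq 1/2$ and all systems with $m$ rows. With probability at least $1-\delta$,
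$$\|Ax_k-b\|_{\ell^\infty}\leq\varepsilon\qquad\mbox{for all}\quad k\geq C\,\frac{m^{\frac{2}{p+2}}}{\varepsilon^4}\,\log\left(\frac{1}{\varepsilon\delta}\right)\log\left(\frac{1}{\delta}\right).$$
\end{thm}

The power of $m$ is optimal for every $p$, by the Proposition. By Theorem 1, the exponent $4$ is the smallest for which such a bound holds for all $p$. This remains true if the constant may depend on $p$ and only a single iterate has to be accurate. Raising $p$ from $0$ to $\infty$ therefore removes the factor $m$ from $m\varepsilon^{-2}$ and squares the factor $\varepsilon^{-2}$.

\subsection{Related Results.} Exponential rates for adaptive selection rules are given by Nutini, Sepehry, Laradji, Schmidt, Koepke \& Virani \cite{nutini}, by Gower, Molitor, Moorman \& Needell \cite{gower} and in \cite{stein}. They degenerate when $A$ is close to singular. The last-iterate bounds we know of that avoid this concern the two endpoints. For $p=0$, the question was raised in \cite{stein2} and settled by \eqref{uniform}. For $p=\infty$, the maximal correction method, Tsipory, Levinstein, Evron, Kong, Needell \& Soudry \cite{tsipory} bound the mean squared residual by $O(k^{-1/3})$, also for blocks of equations.

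The closest result is due to Zamani \& Glineur \cite{polyak}. They show that the last iterate of the subgradient method with Polyak's step size has worst-case error of order $k^{-1/4}$ on Lipschitz convex functions. Applied to $z\mapsto\|Az-b\|_{\ell^\infty}$, that method is the maximal correction method, so the exponent $4$ at $p=\infty$ is theirs. Our results concern a fixed finite $p$. The selected row then need not be close to maximal, and the order of the rows cannot be prescribed. The proof of Theorem 2 uses an idea that is familiar from last-iterate analyses \cite{shamir,zamani}: the distance is measured to suitable nearby points rather than to the solution.

\section{Examples}
\subsection{A matrix for $p=\infty$.} We first describe the mechanism in the deterministic setting of \cite{polyak}; this serves only as motivation. The kernel $1/\max(i,j)$ has norm $4$ on $\ell^2$ (see \cite{hardy}), so there are unit vectors $a_1,\dots,a_m$ with
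$$\langle a_i,a_j\rangle=-\frac{1}{4\max(i,j)}\qquad\mbox{for}~i\neq j.$$
Start with all residuals equal to $1$, which requires an error of size $\asymp\sqrt{m}$, and correct the rows in the order $m,m-1,\dots,2$. Correcting row $i$ multiplies the common residual of the untouched rows by $1+1/(4i)$. Row $1$ ends up with a residual of size $\asymp m^{1/4}$.

\subsection{A matrix for finite $p$.} The weighted method has no reason to follow this order. We therefore group the rows into levels within which the order is irrelevant, and we give the higher levels slightly larger residuals. Fix $\omega,h>0$ with $p\,\omega>2\log B$, so that
$$N_\ell=e^{\omega\ell}B^{-2\ell/p}$$
grows geometrically. For $0\leq\ell\leq L$, level $\ell$ consists of $\lfloor N_\ell\rfloor$ rows. We write $\ell(i)$ for the level of row $i$ and give the only row of level $0$ the index $0$. Set
$$\phi_i=B^{\ell(i)/p},\qquad K_{ij}=c\,\phi_i\phi_j\,e^{-\omega\max(\ell(i),\ell(j))}.$$
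The rows will have the Gram matrix
$$G_{ii}=1,\qquad G_{ij}=-K_{ij}\quad(i\neq j),$$
and the initial residual will be $\phi$. Each row is initially $B$ times as likely to be selected as a row one level below. We do not try to prevent rows from being selected too early, too late or repeatedly. It suffices to show that, on average, each level multiplies the residual of row $0$ by at least $e^g$.

\subsection{What remains open?} For a fixed $p$, the optimal exponent of $1/\varepsilon$ in Theorem 2 lies between $2$ and $4$, and it is at least $\theta(p)$ when $p\geq 10$. We do not know its exact value, and in particular whether it exceeds $2$ for $p=1$ or $p=2$. We also do not claim that uniform sampling is faster on our examples: they have many rows, so the factor $m$ in \eqref{uniform} is large. It would be interesting to know how few rows are needed.

\section{Proofs}
We write $q=p+2$, $\kappa=m^{2/q}$ and $\|\cdot\|_q=\|\cdot\|_{\ell^q}$. The error is $w_k=x_k-x$. For an error $w\neq 0$ with residual $r=Aw$, selecting row $i$ replaces $w$ by $w-r_ia_i$ and decreases $\|w\|_2^2$ by $r_i^2$. The expected decrease is
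$$J=\frac{\|r\|_q^q}{\|r\|_p^p}.$$
The selection probabilities do not change when $w$ is rescaled.

\subsection{Proof of the Proposition}
\begin{proof}
H\"older's inequality gives $\|r\|_p^p\leq\kappa\|r\|_q^p$ and thus $J\geq\|r\|_q^2/\kappa$. Let $T_s$ be the first $k$ with $\|Aw_k\|_q\leq s$. Summing \eqref{energy} over $k<T_s$ yields
\begin{equation}\label{hit}
\mathbb{E}\,T_s\leq\kappa\,s^{-2}.
\end{equation}
Since $T\leq T_\varepsilon$, this proves the upper bound.

For an integer $N\geq 1$, consider two unit rows in a plane at an angle $\alpha$ with $\sin^2\alpha=1/(2N)$, and an error of length $1/\sqrt2$ orthogonal to one of them. Call this an $N$-pair. After $j$ steps in the plane, exactly one of the two residuals is nonzero, and its square is
$$\frac{1}{4N}\left(1-\frac{1}{2N}\right)^j.$$
This is at most $1/(4N)$, and it is at least $1/(8N)$ if $j\leq N$.

Let $N=\lfloor 1/(9\varepsilon^2)\rfloor\geq 2$, $\nu=\lfloor(m-2)/2\rfloor\geq m/5$ and $k=\lfloor N\nu^{2/q}/2\rfloor\geq 1$. Place an $N$-pair and a $k$-pair in orthogonal planes of $\mathbb{R}^4$. Repeat each row of the $k$-pair at least $\nu$ times, so that there are $m$ rows in total. Among the first $k$ steps, the expected number that use the $N$-pair is at most
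$$\frac{k}{\nu}\left(\frac{2k}{N}\right)^{p/2}=\frac{N}{2\nu}\left(\frac{2k}{N}\right)^{q/2}\leq\frac N2.$$
With probability at least $1/2$ there are at most $N$ of them. Since $1/(8N)>\varepsilon^2$, we then have $T\geq k+1\geq N\kappa/10\geq\kappa\varepsilon^{-2}/150$.
\end{proof}

\subsection{Two Lemmas on the construction} We use the notation of \S 3.2. Until the end of \S 4.4, constants may depend on $p,\omega,h$, unless stated otherwise, but not on $L$ or $m$.

\begin{lemma}
The matrix $I-K$ is positive definite. There is a constant $C_1$ such that every symmetric $G'\succeq I-K$ satisfies
$$\langle\phi,(G')^{-1}\phi\rangle\leq E:=C_1e^{\omega L}.$$
\end{lemma}

\begin{proof}
Let $v_i=\phi_ie^{-\omega\ell(i)/2}$. The sum of $\phi_j^2$ over level $\ell'$ is at most $e^{\omega\ell'}$, and $\sum_{d\in\mathbb{Z}}e^{-\omega|d|/2}=1/c$. For a row $i$ of level $\ell$, we therefore have
$$(Kv)_i\leq c\,v_i\sum_{\ell'=0}^Le^{-\omega|\ell-\ell'|/2}\leq v_i\left(1-c\,e^{-\omega(L+1-\ell)/2}\right).$$
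In other words, $(I-K)v\geq c\,e^{-\omega(L+1)/2}\phi$ entrywise. Since $K$ and $v$ have positive entries, the spectral radius of $K$ is less than $1$. Hence $I-K$ is positive definite and $(I-K)^{-1}=\sum_{j\geq0}K^j$ has nonnegative entries. It follows that
$$\langle\phi,(G')^{-1}\phi\rangle\leq\langle\phi,(I-K)^{-1}\phi\rangle\leq\frac{e^{\omega(L+1)/2}}{c}\langle\phi,v\rangle\leq\frac{e^{\omega(L+1)/2}}{c}\sum_{\ell=0}^Le^{\omega\ell/2},$$
which is at most $C_1e^{\omega L}$.
\end{proof}

Since $G\succeq I-K$, there is an invertible square matrix with unit rows and Gram matrix $G$. Its size is $n_0=\sum_{\ell\leq L}\lfloor N_\ell\rfloor\asymp N_L$, and the error with residual $\phi$ has squared length at most $E$.

We run the method in continuous time. Give the rows independent Poisson processes of rate $1$, and select row $i$ whenever $\int_0^t|r_i(t')|^p\,dt'$ reaches a point of its process. Row $i$ is then selected at rate $|r_i|^p$, so the successive states are those of the weighted method. This is the standard random time change, see \cite[Chapter 6]{kurtz}. The rates are bounded, so only finitely many steps occur in finite time. The first points $\xi_i$ of the Poisson processes are independent exponential variables with mean $1$.

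\begin{lemma}
Start with residual $\phi$ and let $\tau$ be the time at which row $0$ is first selected. Then $\tau<\infty$ almost surely and, with probability tending to $1$ as $L\rightarrow\infty$,
\begin{enumerate}
\item[(i)] the residual of row $0$ just before $\tau$ is at least $e^{gL}$,
\item[(ii)] at least $c_1N_L$ steps occur before $\tau$, for a constant $c_1>0$, and
\item[(iii)] $\tau>t_L:=2^{-p}B^{-L}/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Step 1: a common clock.} Selecting row $j$ sets $r_j$ to $0$ and adds $K_{ij}r_j$ to every other $r_i$. The residuals thus stay nonnegative. Let $s_j(t)$ be the sum of the residuals that row $j$ had when it was selected, up to time $t$. Then
$$r_i+s_i=\phi_i+\sum_{j\neq i}K_{ij}s_j.$$
We compare all residuals with the nondecreasing quantity
$$R=1+\sum_jK_{0j}s_j,$$
which equals $r_0$ before time $\tau$. We have $K_{ij}\leq\phi_iK_{0j}$, with equality if $\ell(j)\geq\ell(i)$, and we have $K_{0j}\phi_j=c/N_{\ell(j)}$. Consequently
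\begin{equation}\label{above}
r_j+s_j\leq\phi_jR\qquad\mbox{and}\qquad K_{0j}s_j\leq\frac{cR}{N_{\ell(j)}}.
\end{equation}
A row $i$ of level $\ell$ that has not yet been selected satisfies
\begin{equation}\label{below}
r_i\geq\phi_i\Big(R-\sum_{\ell(j)<\ell}K_{0j}s_j\Big)\geq\phi_iR\,\Big(1-\sum_{\ell(j)<\ell,~s_j>0}\frac{c}{N_{\ell(j)}}\Big).
\end{equation}
Define $\Lambda(t)=\int_0^tR(t')^p\,dt'$. This function is continuous and strictly increasing, with $\Lambda(t)\geq t$. In particular $\tau$ is finite, and $\Lambda(\tau)=\xi_0$. By \eqref{above}, row $j$ can only have been selected by time $t$ if $\xi_j\leq B^{\ell(j)}\Lambda(t)$. The last sum in \eqref{below} is therefore at most $Y_\ell(B^\ell\Lambda(t))$, where
$$Y_\ell(u)=\sum_{\ell(j)<\ell}\frac{c}{N_{\ell(j)}}\,\mathbf{1}\left\{\xi_j\leq uB^{\ell(j)-\ell}\right\}.$$

\textit{Step 2: rows that are selected early.} The terms of $Y_\ell(u)$ are independent. With $U=(B-1)/c=(p+1)h$, we obtain
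\begin{equation}\label{moments}
\mathbb{E}\,Y_\ell(u)\leq cu\sum_{d\geq1}B^{-d}=\frac uU,\qquad\operatorname{Var}Y_\ell(u)\leq c^2u\sum_{d=1}^\ell\frac{B^{-d}}{N_{\ell-d}}.
\end{equation}
The variance tends to $0$ as $\ell\rightarrow\infty$, by dominated convergence. For fixed $0<\eta<1$, consider the event
$$\mathcal{G}_\ell=\left\{Y_\ell(u)\leq\frac uU+\eta\quad\mbox{for all}~0\leq u\leq U\right\}.$$
Since $Y_\ell$ is nondecreasing, Chebyshev's inequality on a finite grid of mesh at most $\eta U/2$ shows that $\mathbb{P}(\mathcal{G}_\ell)\rightarrow1$.

\textit{Step 3: the gain from one level.} Suppose $\mathcal{G}_\ell$ holds, and measure time by $u=B^\ell\Lambda(t)$. As long as $u\leq(1-\eta)U$ and a row $i$ of level $\ell$ has not been selected, \eqref{below} gives $r_i\geq\phi_iR\,(1-\eta-u/U)$. Since $du=\phi_i^pR^p\,dt$,
$$\int_0^tr_i^p\,dt'\geq\int_0^u\left(1-\eta-\frac{u'}{U}\right)^pdu'=h\left[(1-\eta)^{p+1}-\left(1-\eta-\frac uU\right)^{p+1}\right].$$
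Define
$$\psi(\xi)=\left((1-\eta)^{p+1}-\frac{\xi}{h}\right)_+^{1/(p+1)}.$$
If $\psi(\xi_i)>0$, the lower bound for the integral reaches $\xi_i$ when $1-\eta-u/U=\psi(\xi_i)$. Row $i$ is selected no later than that, and its residual just before its first selection is at least $\phi_iR\,\psi(\xi_i)$. This selection increases $R$ by $K_{0i}r_i$, so it multiplies $R$ by at least $1+c\,\psi(\xi_i)/N_\ell$. By the time $\Lambda=UB^{-\ell}$, the selections in level $\ell$ have thus increased $\log R$ by at least
$$Z_\ell=\mathbf{1}_{\mathcal{G}_\ell}\sum_{\ell(i)=\ell}\log\left(1+\frac{c\,\psi(\xi_i)}{N_\ell}\right).$$
The law of $Z_\ell$ does not depend on $L$, and $0\leq Z_\ell\leq c$. By the law of large numbers, $Z_\ell\rightarrow c\,\mathbb{E}\,\psi(\xi)$ in probability, and hence in mean. For $\eta=0$, Chebyshev's integral inequality for two strictly decreasing functions gives
$$\mathbb{E}\,\psi(\xi)=\int_0^he^{-\xi}\left(1-\frac{\xi}{h}\right)^{1/(p+1)}d\xi>(1-e^{-h})\,\frac{p+1}{p+2}.$$
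We fix $\eta>0$ so small that $c\,\mathbb{E}\,\psi(\xi)>g$.

\textit{Step 4: conclusion.} With probability tending to $1$, we have
$$\sum_{\sqrt L\leq\ell\leq L}Z_\ell\geq gL\qquad\mbox{and}\qquad\xi_0>UB^{-\sqrt L}.$$
The second inequality ensures that all selections counted in the first occur before $\tau$. No other selection decreases $R$, and (i) follows. If $\mathcal{G}_L$ holds as well, then every row of level $L$ with $\psi(\xi_i)>0$ is selected before $\tau$. The law of large numbers now gives (ii).

For (iii), define $t_*$ by $\Lambda(t_*)=B^{-L}/L$. Up to time $t_*$, \eqref{above} shows that $R\leq1+R\,Y_{L+1}(B/L)$. By \eqref{moments} and Markov's inequality, $Y_{L+1}(B/L)\leq1/2$ with probability tending to $1$. In that case $R\leq2$ up to time $t_*$, and so $t_*\geq t_L$. Finally, $\mathbb{P}(\tau>t_*)=\mathbb{P}(\xi_0>B^{-L}/L)\rightarrow1$.
\end{proof}

\subsection{Proof of the First Part of Theorem 1}
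\begin{proof}
We begin with the estimates for $\theta(p)$. Note that $g<\omega/4$. The quotient in \eqref{theta} exceeds $2$ exactly when $(p+2)g>\omega+\log B$. For $\omega=h=3$ and $y=(p+1)\tanh(3/4)$, this condition reads
$$(1-e^{-3})\,y>3+\log(1+3y).$$
It holds for all $y\geq6.9$, and hence for all $p\geq10$. For $h=p$ and $\omega=(p^{-1}\log p)^{1/3}$, we have $(\log B)/(p\,\omega)=O(\omega^2)$ and $g/\omega=1/4-O(\omega^2)$, with absolute constants. The quotient is then $4-O(\omega^2)$.

Now fix $\omega,h$ for which the quotient has a value $\theta_0>\theta$. In particular, $p\,\omega>2\log B$. Given a small $\varepsilon$, let $L$ be the largest integer with
\begin{equation}\label{choice}
\varepsilon<e^{gL}\sqrt{\frac{c}{4E}}=\sqrt{\frac{c}{4C_1}}~e^{-(\omega/2-g)L}.
\end{equation}
Then $\varepsilon\asymp e^{-(\omega/2-g)L}$, and the definition of $\theta_0$ gives
\begin{equation}\label{scale}
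N_L^{p/q}=e^{(p\omega-2\log B)L/q}\asymp\varepsilon^{-\theta_0}.
\end{equation}
Take the square matrix with Gram matrix $G$ and the initial residual $\phi/\sqrt E$. By Lemma 1, this is a system. Its size is $m=n_0\asymp N_L$, so $m\leq e^{\omega L}\leq\varepsilon^{-4}$ for large $L$. By Lemma 2, with probability at least $1-\delta$, the residual of row $0$ is at least $e^{gL}/\sqrt E>\varepsilon$ at an index
$$k\geq c_1N_L\asymp m^{2/q}N_L^{p/q}\asymp m^{2/q}\varepsilon^{-\theta_0}.$$
This proves (a). The remark following Theorem 1 also follows, since the initial uniform error is $B^{L/p}/\sqrt E\asymp m^{-1/2}$ and $\varepsilon\gtrsim m^{-1/\theta}$ by \eqref{scale}.
\end{proof}

\subsection{Proof of the Second Part of Theorem 1}
\begin{proof}
We add rows of two kinds. The first kind postpones the large residual by an almost deterministic number of steps. The second kind keeps the method busy once the large residual has appeared. Keep $\omega,h,L$ as above and let
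$$D=\left\lfloor\left(\frac{m\,E^{p/2}\,t_L}{4L^2}\right)^{2/q}\right\rfloor,\qquad H=\left\lfloor\kappa\,e^{-L^{3/2}}\right\rfloor.$$
For fixed $L$ and $m\rightarrow\infty$, both numbers tend to infinity and are $o(m)$.

\textit{The system.} Let $G'$ be obtained from $G$ by lowering the entry $G_{00}$ to $1-c$. Since $K_{00}=c$, we still have $G'\succeq I-K$. Choose a basis $(a_i')$ of $\mathbb{R}^{n_0}$ with Gram matrix $G'$, and let $w'$ satisfy $\langle a_i',w'\rangle=\phi_i$ for all $i$. By Lemma 1, $\|w'\|_2^2\leq E$. Add new orthonormal directions $f_0,f_1,\dots,f_{4H}$ and $f_1',\dots,f_D'$. The rows are
\begin{itemize}
\item the \textit{core rows} $a_i=a_i'$ for $i\neq0$, and
$$a_0=a_0'+\sqrt{\frac c2}\,f_0+\sqrt{\frac{c}{8H}}\,\sum_{j=1}^{4H}f_j;$$
\item the vector $f_0$, once;
\item each of $f_1,\dots,f_{4H}$, at least $m/(16H)$ times;
\item each of $f_1',\dots,f_D'$, at least $m/(4D)$ times.
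\end{itemize}
For large $m$, the multiplicities can be chosen so that there are exactly $m$ rows. The rows have length $1$ and span the space, and the core rows have Gram matrix $G$. We start from
$$w_0=w'+\sqrt{\frac ED}\,\sum_{j=1}^Df_j',\qquad\|w_0\|_2^2\leq2E,$$
and divide by $\sqrt{2E}$ at the end.

\textit{Before row $0$ is selected.} Until time $\tau$, the rows $f_0,\dots,f_{4H}$ have residual $0$, and the core rows evolve exactly as in Lemma 2. Each direction $f_j'$ is orthogonal to all other directions that occur as rows. It is selected exactly once, after an exponential time of rate at least
$$\frac{m}{4D}\left(\frac ED\right)^{p/2}\geq\frac{L^2}{t_L}.$$
By Markov's inequality, the probability that more than $H$ of these directions are unselected at time $t_L$ is at most $De^{-L^2}/H\leq e^{O(L^{3/2})-L^2}$. For large $L$, this is at most $\delta/4$, and so is the probability that the conclusion of Lemma 2 fails.

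The number of core steps up to and including time $\tau$ is finite, and its law does not depend on $m$. For large $m$, it exceeds $H$ with probability at most $\delta/4$. Let $x_S$ be the iterate produced by the first selection of row $0$, and let $\lambda$ be the residual corrected in that step. With probability at least $1-3\delta/4$,
$$D-H\leq S\leq D+H\qquad\mbox{and}\qquad\lambda\geq e^{gL}.$$

\textit{After row $0$ is selected.} At $x_S$, the residual of $f_0$ has modulus $\lambda\sqrt{c/2}$, and the residuals of $f_1,\dots,f_{4H}$ have modulus $\lambda\sqrt{c/(8H)}$. We also have $R=(1+c)\lambda$, so all core residuals are at most $2B^{L/p}\lambda$ by \eqref{above}.

Call a step \textit{bad} if it selects $f_0$ or a core row. Until the first bad step, the residuals of $f_0$ and of the core rows other than $a_0$ do not change, and the residual of $a_0$ stays in $[0,c\lambda/2]$. If no bad step has occurred and at most $2H$ steps have passed, then at least $2H$ of the directions $f_1,\dots,f_{4H}$ are untouched. They account for at least $m/8$ rows. The probability of a bad step among the $2H$ steps following $x_S$ is thus at most
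$$2H\cdot\frac{(n_0+1)\,2^pB^L}{\frac m8\left(\frac{c}{8H}\right)^{p/2}}\leq e^{O(L)}\,\frac{H^{q/2}}{m}\leq e^{O(L)-L^{3/2}},$$
which is at most $\delta/4$ for large $L$.

Let $k=D+H$. With probability at least $1-\delta$, we have $S\leq k\leq S+2H$ and the residual of $f_0$ at $x_k$ has modulus at least $e^{gL}\sqrt{c/2}$. After division by $\sqrt{2E}$, this exceeds $\varepsilon$ by \eqref{choice}. Finally, $E^{p/2}B^{-L}\asymp N_L^{p/2}$, so \eqref{scale} gives
$$k\geq D\gtrsim\kappa\,L^{-6/q}N_L^{p/q}\asymp\kappa\,L^{-6/q}\,\varepsilon^{-\theta_0}.$$
Since $L\asymp\log(1/\varepsilon)$ and $\theta_0>\theta$, we have $k\geq\kappa\varepsilon^{-\theta}$ for small $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem 2}
For $s>0$, we consider the distance from the error to the set of errors with small residual,
$$d(w,s)=\min\left\{\|w-z\|_2:~\|Az\|_q\leq s\right\}.$$
This function is convex and nonincreasing in $s$, and it vanishes exactly when $s\geq\|Aw\|_q$. Since the rows have length $1$,
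\begin{equation}\label{sup}
\|Aw\|_{\ell^\infty}\leq s+d(w,s).
\end{equation}
The next lemma says that $d(w,s)$ tends to decrease once $\|Aw\|_q$ exceeds $2s$.

\begin{lemma}
Let $w^+$ be obtained from $w\neq0$ by one step of the method. Let $M=\|Aw\|_q$, $\Delta=d(w^+,s)^2-d(w,s)^2$ and $0<\mu\leq s^{-2}$. Then
$$\mathbb{E}\,e^{\mu\Delta}\leq1+4\mu J.$$
If $25\mu s^2\leq1-2s/M$, then $\mathbb{E}\,e^{\mu\Delta}\leq1$.
\end{lemma}

\begin{proof}
Let $z$ attain the minimum in $d(w,s)$, and let $y=Az$ and $r=Aw$. We have $z=w$ if $M\leq s$, so $\|y\|_q\leq\min(s,M)$ in all cases. If row $i$ is selected, then
$$\Delta\leq\|w-r_ia_i-z\|_2^2-\|w-z\|_2^2=2r_iy_i-r_i^2=:X_i,$$
and $X_i\leq y_i^2\leq s^2$. For the random index $i$, H\"older's inequality gives
$$\mathbb{E}\,|r_iy_i|\leq\frac{M^{q-1}\|y\|_q}{\|r\|_p^p}=J\,\frac{\|y\|_q}{M},\qquad\mbox{while}\quad\mathbb{E}\,r_i^2=J.$$
Hence $\mathbb{E}\,(X_i)_+\leq2J$ and $\mathbb{E}\,X_i\leq J(2s/M-1)$. The first claim follows from the inequality $e^t\leq1+2t_+$, valid for $t\leq1$.

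For the second claim, suppose first that $\|r\|_{\ell^\infty}\leq3s$. Then $X_i^2\leq25s^2r_i^2$. Since $e^t\leq1+t+t^2$ for $t\leq1$,
$$\mathbb{E}\,e^{\mu X_i}\leq1+\mu J\left(\frac{2s}{M}-1+25\mu s^2\right)\leq1.$$
Suppose instead that $|r_j|>3s$ for some $j$. Then $X_j\leq-3s^2$ and, since $\mu s^2\leq1/25$,
$$|r_j|^p\left(e^{\mu X_j}-1\right)\leq-2\mu s^2(3s)^p.$$
On the other hand, $X_i>0$ requires $|r_i|<2|y_i|$, so
$$\sum_{i:\,X_i>0}|r_i|^p\left(e^{\mu X_i}-1\right)\leq2\mu\,2^p\sum_i|y_i|^{q}\leq2\mu s^2(2s)^p.$$
Thus $\sum_i|r_i|^p(e^{\mu X_i}-1)\leq0$ in this case as well.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Set
$$\beta=\frac\varepsilon6,\qquad L=\left\lceil\frac1\beta\right\rceil,\qquad\Gamma=\log\left(\frac{8}{\beta^2\delta}\right),\qquad\sigma=\frac{\beta}{\sqrt{175\,\Gamma}}.$$
We claim that if $\|w_0\|_2\leq1$ and $\|Aw_0\|_q\leq\sigma/L$, then
\begin{equation}\label{stay}
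\mathbb{P}\left(\|Aw_k\|_{\ell^\infty}\leq\varepsilon~\mbox{for all}~k\geq0\right)\geq1-\frac\delta2.
\end{equation}
This implies the theorem. Indeed, $(L/\sigma)^2\leq700\,\Gamma\beta^{-4}$. By \eqref{hit} and Markov's inequality, the method reaches $\|Aw\|_q\leq\sigma/L$ within $\lceil1400\,\kappa\Gamma\beta^{-4}\rceil$ steps with probability at least $1/2$, starting from any point of the unit ball. The error never leaves that ball. After $\lceil\log_2(2/\delta)\rceil$ such periods, this level has therefore been reached with probability at least $1-\delta/2$. We apply \eqref{stay} from that moment on.

To prove \eqref{stay}, we control $d(w_k,s)$ at several values of $s$ simultaneously. For $1\leq\ell\leq L+1$, let
$$s_\ell=\frac\sigma\ell,\qquad d_\ell(w)=d(w,s_\ell),\qquad\rho_\ell=\beta(\ell+4),\qquad\rho_\ell^-=\rho_\ell-\frac{\beta}{\ell+1}.$$
Initially $d_\ell=0$ for all $\ell\leq L$. Moreover, $d_{L+1}(w_k)\leq\|w_k\|_2\leq1\leq\rho_{L+1}$ for all $k$. Let $\zeta$ be the first $k$ for which $d_\ell(w_k)>\rho_\ell$ for some $\ell\leq L$. If $\zeta=\infty$, then \eqref{sup} gives $\|Aw_k\|_{\ell^\infty}\leq s_1+\rho_1\leq6\beta=\varepsilon$ for all $k$. It remains to bound $\mathbb{P}(\zeta<\infty)$.

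Fix $\ell\leq L$. Suppose that $k<\zeta$ and that $w=w_k$ satisfies $d_\ell(w)>\rho_\ell^-$. Then $M=\|Aw\|_q>s_\ell$. Convexity of $d(w,\cdot)$ at the points $s_{\ell+1}<s_\ell<M$ gives
$$\frac{\beta(\ell+3)}{M-s_\ell}\leq\frac{d_\ell(w)}{M-s_\ell}\leq\frac{d_{\ell+1}(w)-d_\ell(w)}{s_\ell-s_{\ell+1}}\leq\frac{\rho_{\ell+1}-\rho_\ell^-}{s_\ell-s_{\ell+1}}=\frac{\beta(\ell+2)}{s_\ell}.$$
Therefore $M\geq s_\ell(2\ell+5)/(\ell+2)$, and
$$1-\frac{2s_\ell}{M}\geq\frac{1}{2\ell+5}\geq\frac{1}{7\ell}=25\mu_\ell s_\ell^2,\qquad\mbox{where}\quad\mu_\ell=\frac{\ell}{175\sigma^2}=\frac{\ell\,\Gamma}{\beta^2}.$$
Thus the second part of Lemma 3 applies whenever $k<\zeta$ and $d_\ell(w_k)>\rho_\ell^-$. Define
$$V_k=\exp\left(\mu_\ell\left(d_\ell(w_k)^2-(\rho_\ell^-)^2\right)\right)$$
and let $k<\zeta$. If $V_k>1$, we have just seen that $V_k$ does not increase in conditional expectation. If $V_k\leq1$, it increases by at most $4\mu_\ell J$ in conditional expectation, by the first part of Lemma 3. In both cases, $\|w_k\|_2^2$ decreases by $J$ in conditional expectation. (If $w_k=0$, nothing changes.) Hence
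$$V_k+4\mu_\ell\|w_k\|_2^2,$$
stopped at $\zeta$, is a nonnegative supermartingale with initial value at most $1+4\mu_\ell$. Since $\rho_\ell^2-(\rho_\ell^-)^2\geq2\beta^2$, the maximal inequality for nonnegative supermartingales yields
$$\mathbb{P}\left(\zeta<\infty,~d_\ell(w_\zeta)>\rho_\ell\right)\leq(1+4\mu_\ell)\,e^{-2\mu_\ell\beta^2}\leq\frac{5\ell\,\Gamma}{\beta^2}\,e^{-2\ell\Gamma}\leq\frac{2}{\beta^2}\,e^{-\ell\Gamma}.$$
Summing over $\ell$ gives $\mathbb{P}(\zeta<\infty)\leq4\beta^{-2}e^{-\Gamma}=\delta/2$, which proves \eqref{stay}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{der} M. Derezi\'nski and X. Dong, How AI settled the complexity of the oldest SGD algorithm, arXiv:2606.29593.

\bibitem{kurtz} S. Ethier and T. Kurtz, Markov Processes: Characterization and Convergence, Wiley, 1986.

\bibitem{gower} R. Gower, D. Molitor, J. Moorman and D. Needell, Adaptive sketch-and-project methods for solving linear systems, SIAM J. Matrix Anal. Appl. 42 (2021), 954--989.

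\bibitem{hardy} G. H. Hardy, J. E. Littlewood and G. P\'olya, Inequalities, Cambridge University Press, 1934.

\bibitem{kac} S. Kaczmarz, Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937), 355--357.

\bibitem{nutini} J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke and A. Virani, Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph, UAI 2016, arXiv:1612.07838.

\bibitem{shamir} O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, ICML 2013.

\bibitem{stein} S. Steinerberger, A weighted randomized Kaczmarz method for solving linear systems, Math. Comp. 90 (2021), arXiv:2007.02910.

\bibitem{stein2} S. Steinerberger, Approximate solutions of linear systems at a universal rate, arXiv:2207.03388.

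\bibitem{strohmer} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, J. Fourier Anal. Appl. 15 (2009), 262--278.

\bibitem{tsipory} M. Tsipory, R. Levinstein, I. Evron, M. Kong, D. Needell and D. Soudry, Are greedy task orderings better than random in continual linear regression?, NeurIPS 2025, arXiv:2510.19941.

\bibitem{polyak} M. Zamani and F. Glineur, Exact convergence rate of the subgradient method by using Polyak step size, preprint, 2024.

\bibitem{zamani} M. Zamani and F. Glineur, Exact convergence rate of the last iterate in subgradient methods, SIAM J. Optim. (2025).

\end{thebibliography}

\end{document}
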